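# The Price of Best-of-∞ – Optimal Generation Budgets for LLM Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-of-∞ is the limit of majority voting over infinitely many generations. In this limit, a weighted ensemble of large language models (LLMs) can beat each of its members, but its weights must be learned from finitely many generations. We determine how many are needed, up to logarithmic factors, jointly in the number $K$ of LLMs, the accuracy $\varepsilon$, and the margin exponent. The result covers all adaptive algorithms and any number of possible answers. When the margin has a bounded density and $K\le\varepsilon^{-2}$, the budget is $\tilde\Theta(K^2/\varepsilon^3)$, whereas sampling every problem equally often requires $\tilde\Omega(1/\varepsilon^4)$. A fixed, parameter-free design attains the optimum.

We also study the number of votes that the weights need at test time. If the best weights need $V$ votes, max-margin weights can need order $V^2$. We give a polynomial-time method that needs $O(V\min\{K,\sqrt V\})$, and show that the exponent $3/2$ cannot be improved unless FPT = W[1].

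## 1 Introduction

A simple way to make an LLM more reliable is to generate several answers and return the most frequent one (Wang et al., 2023). Komiyama, Oba and Oyamada (2025) studied the limit of this procedure, which they call best-of-∞, for weighted mixtures of LLMs. They observed that each problem is answered correctly on a polytope of weights. The best weights for a training set therefore solve a mixed-integer linear program (MILP).

The input of this MILP is the answer distribution of every LLM on every problem, which is itself an infinite-sample quantity. Komiyama et al. estimated it with at least 80 generations per LLM and problem, billions of tokens in total. Zhang and Amini (2026) developed a statistical theory for designs with $Q$ problems and $N$ generations each. The resource being spent, however, is the total number of generations, and it need not be spread evenly. We ask for the smallest total that yields near-optimal weights.

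At test time, one saves generations by stopping once the majority is clear. This does not directly carry over to training, because whether a problem is close depends on the weights being learned. Every problem may be close for some competitive weight vector.

We show that a polynomial saving is nevertheless possible (Section 2). Our design is a pyramid: many problems receive few generations, and few problems receive many. It is fixed in advance and depends only on $K$ and the budget. In the basic case, the excess error after $T$ generations is of order $T^{-1/3}$, while no uniform design does better than $T^{-1/4}$, up to logarithms.

Our main technical contribution is a matching lower bound in both $K$ and $\varepsilon$. No adaptive choice of problems or LLMs improves the worst-case budget by more than logarithmic factors. In particular, the cost in the basic case is quadratic in the number of LLMs. The proof embeds many hidden error-correcting codewords in the polytopes of the MILP.

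Finally, we consider the cost of running the ensemble (Section 3). Weights with the same limit accuracy can need very different numbers of votes, and we identify the best exponent that an efficient selection rule can guarantee. Appendix A discusses related work.

## 2 Learning the weights in finite samples

A problem $q$ has a countable set of at least two answers, a gold answer $g_q$, and an answer distribution $p_i^q$ for each LLM $i\in[K]$. For $w$ in the simplex $\Delta_K$, let $p_w^q=\sum_i w_ip_i^q$. Problems are drawn from an unknown distribution $\mathcal D$. The margin and the best-of-∞ accuracy are
$$M_q(w)=p_w^q(g_q)-\max_{a\ne g_q}p_w^q(a),\qquad f(w)=\mathbb P_{q\sim\mathcal D}[M_q(w)>0].$$

A learner may draw independent problems, with their gold answers, free of charge. A *generation* is an independent sample from $p_i^q$, for an LLM $i$ and a previously drawn problem $q$. The learner may choose $i$ and $q$ using everything observed so far. It observes nothing else about the problems.

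Some control of near-ties is needed, since finitely many generations cannot resolve arbitrarily small margins. Fix $\beta>0$ and $\kappa\ge1$. We assume that $f$ has a maximizer $w^*$ with
$$\mathbb P[\,|M_q(w^*)|\le t\,]\le\kappa t^\beta\qquad\text{for all }t>0.\tag{1}$$
A bounded margin density gives $\beta=1$. Nothing is assumed about other weight vectors. Throughout, $c$ and $C$ are positive constants that depend only on $\beta$ and $\kappa$.

Let $T^*(K,\varepsilon)$ be the least $T$ for which some learner uses at most $T$ generations and, for every $\mathcal D$ satisfying (1), returns $\hat w$ with $f(\hat w)\ge f(w^*)-\varepsilon$ with probability at least $2/3$. Define
$$\Psi(K,\varepsilon)=\frac K{\varepsilon^2}\max_{\varepsilon^{1/\beta}\le t\le1}t^{\beta-2}\min\{K,t^{-2}\}.\tag{2}$$

**Theorem 1** (Generation complexity). *For $K\ge4\lceil\beta\rceil+4$ and $\varepsilon\le c$,*
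$$c\,\Psi(K,\varepsilon)\le T^*(K,\varepsilon)\le C\,\Psi(K,\varepsilon)\log^7(K/\varepsilon).$$

With $K_\varepsilon=\min\{K,\varepsilon^{-2/\beta}\}$, the maximum in (2) has three regimes.

| Margin exponent | $\Psi(K,\varepsilon)$ |
|---|---|
| $\beta\le2$ | $K K_\varepsilon\,\varepsilon^{-1-2/\beta}$ |
| $2\le\beta\le4$ | $K K_\varepsilon^{2-\beta/2}\,\varepsilon^{-2}$ |
| $\beta\ge4$ | $K\varepsilon^{-2}$ |

Section 2.1 gives the upper bound, which holds for every $K$. Section 2.2 gives the lower bound.

### 2.1 The pyramid design

Imagine holding larger and larger ballots with weights $w$ until the gold answer wins clearly. Then $f(w)$ is approximately the sum, over $\ell$, of the probability that the first clear win occurs in ballot $\ell$. Late terms are expensive to observe. At $w^*$ they are also small, so few problems suffice to estimate them. At other weights they may be large and poorly estimated, and we guard against this with lower confidence bounds.

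Given a budget $T\ge2$, let $\Lambda=\lceil\log 2T\rceil$ and $L=\lceil\log_4T\rceil$. For $\ell=1,\dots,L$, let
$$t_\ell=2^{-\ell},\qquad N_\ell=8\Lambda4^\ell,\qquad Q_\ell=\Big\lfloor\frac T{2LKN_\ell}\Big\rfloor.$$

> **Algorithm 1** (Pyramid design)
>
> 1. For each level $\ell=1,\dots,L$, draw $Q_\ell$ new problems.
> 2. On each level-$\ell$ problem, ask each LLM for $\ell$ batches of answers, of sizes $N_1,\dots,N_\ell$.
> 3. Return a maximizer $\hat w$ of the score $\hat F$ in (3).

Since $N_1+\dots+N_\ell\le2N_\ell$, at most $T$ generations are used.

A *schedule* of depth $\ell$ is a list $s=(n^1,\dots,n^\ell)$, where $n^h\in\mathbb Z_{\ge0}^K$ sums to $N_h$. Its $h$-th *ballot* consists of the first $n_i^h$ answers in batch $h$ of each LLM $i$. The ballot *passes* if the gold answer leads every other answer by more than $t_hN_h$ votes. Let $\hat\pi(s)$ be the fraction of level-$\ell$ problems on which ballot $\ell$ is the first to pass.

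Let $\hat\pi_\ell(w)$ be the expectation of $\hat\pi(s)$ when the $n^h$ are independent $\mathrm{Multinomial}(N_h,w)$ vectors. The score is the continuous function
$$\hat F(w)=\sum_{\ell=1}^L\Big(\sqrt{\hat\pi_\ell(w)}-r_\ell\Big)_+^2,\qquad r_\ell^2=\frac{\ell\min\{K,N_\ell\}\log(K+N_\ell)+\log(2LT)}{Q_\ell}.\tag{3}$$
If $Q_\ell=0$, we set $\hat\pi_\ell=0$ and $r_\ell=1$.

The following guarantee needs no margin condition. Its proof is in Appendix B.

**Theorem 2** (Oracle inequality). *For every $\mathcal D$, with probability at least $1-1/T$, every $w\in\Delta_K$ satisfies*
$$f(w)-f(\hat w)\le C\sum_{\ell=1}^L\min\Bigg\{\psi_\ell,\ \sqrt{\frac{\psi_\ell\,K\min\{K,t_\ell^{-2}\}\Lambda^5}{t_\ell^2\,T}}\Bigg\}+\frac{C\Lambda}T,$$
*where $\psi_\ell=\mathbb P[0<M_q(w)\le4t_\ell]$ and $C$ is an absolute constant.*

*Proof of the upper bound in Theorem 1.* Take $w=w^*$, so that $\psi_\ell\le\kappa(4t_\ell)^\beta$. For a small enough $c$, the levels with $t_\ell<c\varepsilon^{1/\beta}$ contribute a geometric sum of at most $\varepsilon/2$. The expression maximized in (2) changes by a bounded factor when $t$ is multiplied by a constant. Each remaining level therefore contributes at most $C\varepsilon\sqrt{\Psi\Lambda^5/T}$. There are $O(\Lambda)$ levels, so $T\ge C\Psi\Lambda^7$ suffices. Finally, $\Psi$ is at most polynomial in $K/\varepsilon$. ∎

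**Remark 1** (Computation). Theorem 1 counts generations. We do not claim that $\hat F$ can be maximized in time polynomial in $K$.

### 2.2 Lower bounds

Our constructions use a converse of the polytope lemma of Komiyama et al.: any system of strict linear inequalities describes some problem.

**Lemma 1** (Realization). *Let $h_1,\dots,h_m:\Delta_K\to[-1,1]$ be affine, and let $\gamma=1/(4m+4)$. There is a problem with $m+1$ answers whose margin is $\gamma\min_ah_a(w)$. Every answer probability of LLM $i$ is at least $2\gamma$. It is an affine function of the values $h_a(e_i)$ at the $i$-th vertex, with slopes at most $\gamma$ in absolute value.*

*Proof.* Set $p_i(g)=(1+\gamma\sum_ah_a(e_i))/(m+1)$ and $p_i(a)=p_i(g)-\gamma h_a(e_i)$. These sum to one, $p_i(g)\ge3\gamma$, and $p_w(g)-p_w(a)=\gamma h_a(w)$. ∎

**Theorem 3** (Adaptive designs). *Let $K\ge4\lceil\beta\rceil+4$ and $\varepsilon\le c$. Then $T^*(K,\varepsilon)\ge c\Psi(K,\varepsilon)$. This holds even if $\kappa=1$, every problem has at most $2\lceil\beta\rceil+6$ answers, and $f(w^*)\ge0.99$.*

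The proof is in Appendix C. At scale $t$, a good weight vector must select one of about $K$ LLMs and one of about $t^{-\beta}$ regions of the simplex. Each such pair hides a string of about $\min\{K,t^{-2}\}$ bits, and the pair is useful only if its string is a codeword. Recognizing a codeword costs as much as learning a constant fraction of its bits. Each bit costs about $t^{2\beta-2}/\varepsilon^2$ generations. The product of these four quantities is the expression in (2).

Call a design *uniform* if it uses a fixed number of problems, and each LLM generates a fixed number of answers, the same on every problem.

**Theorem 4** (Uniform designs). *For $K\ge2$ and $\varepsilon\le c$, a uniform design with the guarantee that defines $T^*$ uses at least $c\,\varepsilon^{-2-2/\beta}/\log^{1+2/\beta}(1/\varepsilon)$ generations.*

The proof is in Appendix D. For fixed $K$, uniform designs thus lose a factor $\varepsilon^{-\min\{1,2/\beta\}}$ up to logarithms, whatever estimator follows them.

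## 3 Running the ensemble with finitely many votes

Now suppose that the answer distributions are known, rational and finitely supported. Fix a finite set of problems that some weight vector answers correctly in the limit, such as the set selected by the MILP. For each pair $e=(q,a)$ with $a\ne g_q$, let
$$G_e(w)=p_w^q(g_q)-p_w^q(a),\qquad S_e(w)=p_w^q(g_q)+p_w^q(a).$$
Define the *vote cost* as $V(w)=\max_eS_e(w)/G_e(w)^2$ if every $G_e(w)>0$, and as $\infty$ otherwise. Let $V^*=\min_wV(w)$, which is at least one.

This quantity governs convergence to best-of-∞. Write $p=p_w^q(g_q)$ and $p'=p_w^q(a)$. The probability that $a$ gets at least as many of $N$ votes as $g_q$ is at most $(1-(\sqrt p-\sqrt{p'})^2)^N$, and this exponent is exact by Cramér's theorem. Moreover, $(\sqrt p-\sqrt{p'})^2$ lies between $G_e^2/(2S_e)$ and $G_e^2/S_e$. Hence, when $V(w)\ge2$, coming within $\delta$ of the limit accuracy takes $\Theta(V(w)\log(1/\delta))$ votes as $\delta\to0$.

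### 3.1 Max-margin weights

To improve finite-$N$ performance, Komiyama et al. maximize $\min_eG_e(w)$. This can square the cost.

**Lemma 2** (Cost of max-margin weights). *Max-margin weights satisfy $V(w)\le(V^*)^2$. There are instances with two LLMs and arbitrarily large $V^*$ on which they have $V(w)\ge(V^*)^2/36$.*

*Proof.* We have $G_e\le S_e\le1$. A minimizer of $V$ therefore has every $G_e\ge1/V^*$, and so do the max-margin weights. This gives the upper bound.

For the lower bound, take one problem with answers $g,a_1,\dots,a_{n-2}$, where $n\ge4$. LLM 1 gives probability $2/n$ to $g$ and $1/n$ to each $a_j$. LLM 2 gives $1/2+1/n$ to $g$ and $1/2-1/n$ to $a_1$. The margin is $(1+w_2)/n$, so the max-margin rule selects LLM 2, at cost $n^2/4$. LLM 1 has cost $3n$, and $V^*\ge n/2$. ∎

### 3.2 The best efficiently attainable exponent

**Theorem 5** (Efficient weights). *Weights with $V(w)\le8V^*\min\{K,\sqrt{V^*}\}$ can be computed in polynomial time.*

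*Proof.* Try $Z=1,4,16,\dots$ in turn. For each $Z$, start with $U_e=1$ for all $e$, and consider the polytope
$$P=\{w\in\Delta_K:\ G_e\ge1/Z,\ \ S_e\le\sqrt Z\,G_e,\ \ S_e\le ZU_eG_e\ \text{ for all }e\}.$$
Whenever $\max_PG_e\le U_e/2$ for some $e$, halve $U_e$ and update $P$. Whenever $P$ is empty, move to the next $Z$. Each $U_e$ is halved at most $\log_2Z$ times.

Suppose $Z\ge V^*$. A minimizer of $V$ satisfies $S_e\le ZG_e^2$ and $G_e\le S_e\le1$, which give the first two constraints. By induction, it also satisfies $G_e\le U_e$, and hence the third. It therefore stays in $P$. The procedure thus ends at some $Z\le4V^*$, with $P$ nonempty and $\max_PG_e>U_e/2$ for all $e$.

At the centroid of a $d$-dimensional convex body, a nonnegative affine function is at least $1/(d+1)$ times its maximum (the Minkowski–Radon inequality; Bonnesen and Fenchel, 1934). Hence $P$ contains a point with $G_e\ge U_e/(2K)$ for all $e$, and a linear program finds one. At this point,
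$$S_e\le2KZG_e^2\qquad\text{and}\qquad S_e\le\sqrt Z\,G_e\le Z^{3/2}G_e^2.$$
The maximum margin is the value of a linear program, so $\log V^*$ is polynomial in the input size. The running time is therefore polynomial. ∎

**Theorem 6** (Optimality of the exponent). *Unless $\mathrm{FPT}=\mathrm{W}[1]$, there are no constants $C_0,\delta>0$ for which a polynomial-time algorithm always returns weights with $V(w)\le C_0(V^*)^{3/2-\delta}$.*

Here $K$ is part of the input. The proof is in Appendix E. Finding weights that are correct on all these problems at $N=\infty$ is a linear program. Theorem 6 therefore makes precise the suggestion of Komiyama et al. that the limit is easier to optimize than a finite budget.

## 4 Conclusion

We determined the number of generations needed to learn best-of-∞ weights, up to logarithmic factors. Uneven allocation gives a polynomial saving, and adaptivity gives no further polynomial saving in the worst case. At test time, a sequence of linear programs reduces the vote cost from the square of the optimum to its $3/2$ power, which is the best efficient exponent unless FPT = W[1]. These results are theoretical, and we have not evaluated the methods on LLM benchmarks. The logarithmic gap and instance-dependent gains from adaptivity remain open.

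## A Related work

**Learning and evaluating best-of-∞.** The closest work is Zhang and Amini (2026), who give a buffered empirical risk minimizer and a minimax theory in the two sample sizes $(Q,N)$. For fixed weights, arXiv:2612.48663 shows that the limit accuracy can be estimated at the optimal rate $\max\{Q^{-1/2},(N\log eQ)^{-\beta/2}\}$ for $Q\le e^N$, under a condition of the form (1). Such conditions go back to Mammen and Tsybakov (1999). Theorem 4 is in the spirit of these lower bounds and uses standard moment matching (Lepski et al., 1999). We include it to make the comparison self-contained. To our knowledge, the optimum over all allocations and its dependence on $K$ were not known.

**Multilevel estimation.** Telescoping across precisions is the idea of multilevel Monte Carlo (Giles, 2008). Giles and Haji-Ali (2019) estimate one threshold probability by refining the samples near that threshold. In our problem the threshold depends on the unknown weights. Averaging over schedules adapts the sampling argument of Schapire et al. (1998).

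**Query lower bounds.** Hiding a good region among many is the usual lower-bound device for continuum-armed bandits (Kleinberg, 2004). The use of sparse parity constraints comes from property testing (Bogdanov et al., 2002; Ben-Sasson et al., 2005). Convex margin problems can be solved approximately without reading most of the data matrix (Grigoriadis and Khachiyan, 1995; Clarkson et al., 2012). In contrast, Theorem 3 shows that querying every LLM on every training problem is nearly minimax optimal for accuracy.

**Test-time cost.** Aggarwal et al. (2023) and Ota et al. (2026) study stopping for a fixed answer distribution. Dean et al. (2026) prove NP-hardness of a different multi-LLM query design problem. Theorem 5 uses secant relaxation and bound tightening, which are standard in global optimization (Ryoo and Sahinidis, 1996).

## B Proof of Theorem 2

Let $\pi(s)$ be the population version of $\hat\pi(s)$, and let $\pi_\ell(w)$ be its average over random schedules. Under a random schedule, and given $q$, the ballots are independent samples from $p_w^q$. Thus $\pi_\ell(w)$ is the probability that ballot $\ell$ is the first to pass.

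**Population bounds.** Number the answers by integers. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that the empirical distribution function of $N$ samples has uniform error above $x$ with probability at most $2e^{-2Nx^2}$. Take $x=t_h/4$. Except with probability $2e^{-\Lambda}\le1/T$, every answer frequency in ballot $h$ is then within $t_h/2$ of its mean, so the empirical margin is within $t_h$ of $M_q(w)$.

In that case, passing implies $M_q(w)>0$, and failing implies $M_q(w)\le2t_h$. Consequently, for every $w$,
$$f(w)-\psi_L-\frac1T\le\sum_\ell\pi_\ell(w)\le f(w)+\frac LT,\qquad\pi_\ell(w)\le\psi_\ell+\frac2T.\tag{4}$$
The last bound uses ballots $\ell-1$ and $\ell$. For $\ell=1$, it uses $M_q\le1\le4t_1$.

**Concentration.** There are at most $(K+N_\ell)^{\ell\min\{K,N_\ell\}}$ schedules of depth $\ell$. The Chernoff bound and the inequality $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$ give
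$$\mathbb P\big[\,|\sqrt{\hat\pi(s)}-\sqrt{\pi(s)}|>r_\ell\,\big]\le2e^{-Q_\ell r_\ell^2}.$$
By a union bound, with probability at least $1-1/T$ no such deviation occurs at any level with $Q_\ell\ge1$. The triangle inequality in $L^2$, over the random schedule, then gives
$$|\sqrt{\hat\pi_\ell(w)}-\sqrt{\pi_\ell(w)}|\le r_\ell\qquad\text{for all }w\text{ and }\ell.$$
This also holds when $Q_\ell=0$, since then $r_\ell=1$.

**Comparison.** Let $\phi_\ell(x)=\min\{x,4r_\ell\sqrt x\}$. Since $(\sqrt x-2r_\ell)_+^2\ge x-\phi_\ell(x)$,
$$\sum_\ell\big(\pi_\ell(w)-\phi_\ell(\pi_\ell(w))\big)\le\hat F(w)\le\hat F(\hat w)\le\sum_\ell\pi_\ell(\hat w).$$
Each $\phi_\ell$ is nondecreasing and 1-Lipschitz, so (4) yields
$$f(w)-f(\hat w)\le\psi_L+\sum_\ell\phi_\ell(\psi_\ell)+\frac{3L+1}T.$$
Because $N_L>T$, we have $Q_L=0$ and $\psi_L=\phi_L(\psi_L)$. It remains to check that
$$r_\ell^2\le\frac{CK\min\{K,t_\ell^{-2}\}\Lambda^5}{t_\ell^2T}.$$
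If $Q_\ell\ge1$, this follows from $Q_\ell\ge T/(4LKN_\ell)$ and $K+N_\ell\le T$. If $Q_\ell=0$, it follows from $1<2LKN_\ell/T$. ∎

## C Proof of Theorem 3

Set
$$D=\lceil\beta\rceil,\qquad m=2D+5,\qquad\gamma=\frac1{4m+4},\qquad\rho=\frac{(\gamma/(20D))^\beta}{200\cdot3^D}.$$
Assume $\varepsilon\le\rho/256$, and fix $t\le1$ with $t^\beta\ge256\varepsilon/\rho$. Restricting the maximum in (2) to such $t$ loses only a constant factor.

Let $R=\lfloor t^{-\beta/D}\rfloor$ and $J=R^D$. Then $R\le1/t$ and $t^\beta\le1/J\le2^Dt^\beta$. Let $\eta=128J\varepsilon/\rho$, so that $\eta\le1/2$. Let $k\ge1$ be the largest power of two not exceeding $\min\{K/8,t^{-2}\}$.

### C.1 A code

For each *row* $r\in[8k]$, choose indices $l_{r1},\dots,l_{r4}\in[k]$. For $v\in\{\pm1\}^k$, define the codeword $\chi(v)$ by $\chi(v)_r=\prod_{a=1}^4v_{l_{ra}}$. Codewords are closed under the coordinatewise product $\odot$.

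**Lemma 3** (Code). *Let $\alpha=1/1400$. The indices and a vector $z\in\{\pm1\}^{8k}$ can be chosen so that:*

*(i) for uniform $v$, $\mathbb E\prod_{r\in A}\chi(v)_r=0$ whenever $1\le|A|\le\alpha k$;*

*(ii) $\langle z,\chi(v)\rangle\le4k$ for every $v$.*

*Proof.* Choose the indices independently and uniformly. A set of $s$ rows violates (i) only if its $4s$ indices can be matched in equal pairs. This has probability at most $(4s/k)^{2s}$. A union bound gives a failure probability of at most
$$\sum_{1\le s\le\alpha k}(8ek/s)^s(4s/k)^{2s}\le\sum_{s\ge1}4^{-s}<1.$$
By Hoeffding's inequality, a uniform $z$ violates (ii) with probability at most $2^ke^{-k}<1$. ∎

### C.2 The instances

Divide the LLMs into four groups:

- $D$ *locators*, with weights $w_1,\dots,w_D$;
- $2k$ *encoders*, with weight vectors $w^+,w^-\in\mathbb R^k$;
- one spare LLM;
- the remaining LLMs, called *candidates*, with weights $u_i$ of total $|u|$.

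There are at least $K/2$ candidates. Let $H$ be a $k\times k$ Hadamard matrix, and put $X(w)=H(w^+-w^-)\in[-1,1]^k$. For $j\in[R]^D$, *cell* $j$ is the set of weights on which the $2D$ functions
$$w_d-\frac{j_d-1}{4DR},\qquad\frac{j_d}{4DR}-w_d\qquad(d\in[D])\tag{5}$$
are positive. The $J$ cells are disjoint.

A *block* is a pair $(i,j)$ of a candidate and a cell. It carries a hidden string $\sigma^{ij}\in\{\pm1\}^{8k}$. Given these strings, $\mathcal D$ has three kinds of problems. The last two are built by Lemma 1.

1. With probability $1-2\rho$, every LLM always gives the gold answer.
2. With probability $\rho$, we draw a *selection problem*. Choose a uniform subset $B$ of the candidates, and use $m$ copies of the function $\sum_{i\in B}u_i-0.9|u|$.
3. With probability $\rho$, we draw a *test problem*. Choose a cell $j$, a row $r$, and $b\in\{\pm1\}^4$ uniformly. Draw independent signs $y_i$ with means $\eta\,b_1b_2b_3b_4\,\sigma_r^{ij}$. Use the functions (5), the four functions $b_aX_{l_{ra}}(w)$, and $t\sum_iu_iy_i$.

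Under the null law $\mathbb P_0$, every string is $\sigma^{ij}=z\odot\chi(v^{ij})$, with independent uniform $v^{ij}$. Under $\mathbb P_{ij}$, block $(i,j)$ is *planted*: its string is $\chi(v^{ij})$ instead.

### C.3 Good weights identify the planted block

Fix an instance with planted block $(i^*,j^*)$ and string $\chi(v^*)$. Define $w^*$ by
$$u_{i^*}=\frac12,\qquad w_d=\frac{j_d^*-1/2}{4DR},\qquad w^+-w^-=\frac{H^\top v^*}{4k^{3/2}},$$
where $w^+$ and $w^-$ have disjoint supports and the other candidates get zero. The locators have total weight at most $1/4$. So do the encoders, because $\|H^\top v^*\|_1\le\sqrt k\,\|H^\top v^*\|_2=k^{3/2}$. The spare LLM takes the remainder. We have $X(w^*)=v^*/(4\sqrt k)$.

Write $f=1-2\rho+\rho(f_{\rm sel}+f_{\rm test})$, where the last two terms are the accuracies on selection and test problems. Then
$$f_{\rm sel}(w^*)=\frac12,\qquad f_{\rm test}(w^*)=\frac{1+\eta}{32J}.$$

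For any $w$, we have $f_{\rm sel}(w)=\mathbb P[\sum_i\xi_iu_i>0.8|u|]\le1/2$, where the $\xi_i$ are uniform signs. Also $f_{\rm test}(w)\le1/(16J)$, since for each row at most one pair $(j,b)$ can succeed. Say that $w$ *points to* $(i,j)$ if $u_i>|u|/2$ and $w$ lies in cell $j$. There are three cases.

- No candidate has $u_i>|u|/2$. Then $\sum_i u_i^2\le|u|^2/2$. Symmetry and Chebyshev's inequality give $f_{\rm sel}\le0.4$, so $f_{\rm sel}+f_{\rm test}<1/2$.
- The vector $w$ lies in no cell. Then $f_{\rm test}=0$.
- The vector $w$ points to $(i,j)$. Then $\sum_{i'}u_{i'}y_{i'}$ has the sign of $y_i$. Let $v$ be the sign vector of $X(w)$, with zeros rounded arbitrarily. We obtain
$$f_{\rm test}(w)\le\frac1{32J}\Big(1+\eta\frac{\langle\chi(v),\sigma^{ij}\rangle}{8k}\Big).$$
Unless the block is planted, Lemma 3(ii) bounds this by $(1+\eta/2)/(32J)$.

Thus $w^*$ maximizes $f$. Every $w$ that does not point to the planted block loses at least $\rho\eta/(64J)=2\varepsilon$.

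### C.4 The margin condition

Let $0<s<1$ and $x=20Ds/\gamma$. If $x\ge1$, then $\mathbb P[|M_q(w^*)|\le s]\le2\rho$. If $x<1$, the contributions are as follows.

- Selection problems have $|M_q(w^*)|\ge\gamma/20>s$, and contribute nothing.
- On test problems in cell $j^*$, every function has absolute value at least $t/(8D)$ at $w^*$. These problems contribute only if $t\le x$. Their mass is then $\rho/J\le2^D\rho x^\beta$.
- In a cell with $\|j-j^*\|_\infty=n\ge1$, the margin is at most $-\gamma n/(8DR)$. Such a cell contributes only if $n\le xR$. There are at most $(3xR)^D$ of them, with total mass at most $3^D\rho x^\beta$.

In all cases, the probability is at most $2\cdot3^D\rho x^\beta\le s^\beta$. Every planted instance therefore satisfies (1) with $\kappa=1$. Also $f(w^*)\ge1-2\rho\ge0.99$.

### C.5 Recognizing one block is expensive

We help the learner by revealing the kind of each problem, together with $B$ or $(j,r,b)$. A generation *touches* block $(i,j)$ if it comes from candidate $i$ on a test problem in cell $j$. Only these generations depend on $\sigma^{ij}$. Let
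$$n_0=\frac{\alpha^2k}{4\cdot10^5\,t^2\eta^2}.$$

**Lemma 4** (Indistinguishability). *Stop the learner just before it would exceed $n_0$ generations touching $(i,j)$. The laws of the stopped transcript under $\mathbb P_0$ and $\mathbb P_{ij}$ are within $0.16$ in total variation.*

*Proof.* Condition on the other strings and on the learner's internal randomness. Write $\sigma=\sigma^{ij}$, and let $\bar{\mathbb P}$ be the law under which $\sigma$ is uniform on $\{\pm1\}^{8k}$.

Each problem involves only one row, so the likelihood of a transcript factorizes over the coordinates of $\sigma$. Under $\bar{\mathbb P}$, the posterior is therefore a product measure. Its means $\mu_r$ are martingales starting at zero, and a touching generation changes only the mean of its own row.

We bound this change. Given $\sigma_r=\pm1$ and the past, the sign $y_i$ of the queried problem has mean $(\theta\pm\eta')/(1\pm\theta\eta')$. Here $|\eta'|=\eta$, and $\theta\in[-1,1]$ is its posterior mean under a uniform prior. The two means differ by
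$$\frac{2\eta(1-\theta^2)}{1-\theta^2\eta^2}\le2\eta.$$
By Lemma 1, the corresponding probabilities $P_\pm(a)$ of the next answer differ by at most $2\gamma t\eta$. Their posterior average $\bar P(a)$ is at least $2\gamma$. By Bayes' rule, $\mu_r$ changes in absolute value by
$$(1-\mu_r^2)\frac{|P_+(a)-P_-(a)|}{2\bar P(a)}\le\frac{t\eta}2.$$
Orthogonality of martingale increments gives $\bar{\mathbb E}\|\mu\|_2^2\le n_0t^2\eta^2/4$ at the stopping time.

Let $d$ be the least integer above $\alpha k$. The Cauchy–Schwarz and Markov inequalities give
$$\bar{\mathbb P}\big[\|\mu\|_1>d/100\big]\le\frac{10^4\cdot8k}{d^2}\cdot\frac{n_0t^2\eta^2}4\le0.05.$$

Under any other prior for $\sigma$, the likelihood ratio of the transcript relative to $\bar{\mathbb P}$ is $\mathbb E_\sigma\prod_r(1+\sigma_r\mu_r)$. For both the null and the planted prior, Lemma 3(i) removes all terms of degrees $1,\dots,d-1$. When $\|\mu\|_1\le d/100$, the ratio therefore differs from one by at most
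$$\sum_{s\ge d}\frac{\|\mu\|_1^s}{s!}\le\sum_{s\ge1}(e/100)^s<0.03.$$
Total variation equals the expected positive part of one minus this ratio. Hence each of the two laws is within $0.08$ of $\bar{\mathbb P}$. ∎

### C.6 Completing the proof

Let $E_{ij}$ be the event that the learner makes more than $n_0$ generations touching $(i,j)$, or returns weights that point to $(i,j)$. This event is determined by the stopped transcript. Each generation touches at most one block, and the output points to at most one. Thus
$$\sum_{i,j}\mathbb P_0[E_{ij}]\le1+T/n_0.$$

There are at least $KJ/2\ge4$ blocks. If $T\le KJn_0/16$, some block has $\mathbb P_0[E_{ij}]\le3/8$. Lemma 4 then gives $\mathbb P_{ij}[E_{ij}]<2/3$. By Sections C.3 and C.4, the learner fails its guarantee on some instance that satisfies (1). Consequently,
$$T^*\ge\frac{KJn_0}{16}\ge\frac{cKk}{t^2J\varepsilon^2}\ge\frac{cK\,t^{\beta-2}\min\{K,t^{-2}\}}{\varepsilon^2}.$$
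Maximizing over $t$ proves the theorem. ∎

## D Proof of Theorem 4

Suppose the design has $Q$ problems and a total of $N$ generations per problem. Let $\gamma=1/12$ and $\rho=\gamma^\beta/2$. Let $\nu_+$ and $\nu_-$ be laws on $[-1,1]$ with $\nu_\pm(|x|\le s)\le s^\beta$ for all $s>0$.

For each sign, with probability $\rho$, draw $x\sim\nu_\pm$ and apply Lemma 1 to the function $\pm(2w_1-1)$ and the constant function $x$. With the remaining probability, every LLM is always correct.

One of the vertices $e_1,e_2$ is optimal. Its margins on the nontrivial problems are $\gamma x$ or $-\gamma$, so (1) holds. Suppose that
$$|\nu_+(x>0)-\nu_-(x>0)|\ge2\varepsilon/\rho.\tag{6}$$
A successful learner must then distinguish this instance from the one with $\nu_+$ and $\nu_-$ exchanged. The two data laws must be at least $1/3$ apart in total variation. We use two choices of $\nu_\pm$.

**Many problems are needed.** Let $\nu_\pm$ be supported on $\{-1,1\}$, with means $\pm2\varepsilon/\rho$. Even if $x$ is revealed, each problem contributes $O(\varepsilon^2)$ to the Kullback–Leibler divergence. Pinsker's inequality gives $Q\ge c\varepsilon^{-2}$.

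**High precision is needed.** Let $n$ be the least odd integer above $(2+2/\beta)\log(1/\varepsilon)$, and let $\tau^\beta=2n\varepsilon/\rho$. For small $\varepsilon$, we have $n\tau\le1$. Under $\nu_\pm$, let $x=1$ with probability $1-\tau^\beta$. Otherwise let $x=\tau(2Y-n)$, where $Y\sim\mathrm{Binomial}(n,1/2)$ is conditioned to be even under $\nu_+$ and odd under $\nu_-$. Since $|x|\ge\tau$, both laws are admissible.

Alternating binomial sums annihilate polynomials of degree below $n$, so the moments of $\nu_\pm$ agree up to order $n-1$. The left side of (6) equals
$$\tau^\beta\,2^{1-n}\binom{n-1}{(n-1)/2}\ge\frac{\tau^\beta}n,$$
so (6) holds.

By Lemma 1, the likelihood of one problem's generations, relative to $x=0$, is $\prod_{h\le N}(1+x\xi_h)$. Under $x=0$, the $\xi_h$ are independent and centered, with $|\xi_h|\le1/2$. By orthogonality, the squared $L^2$ distance between the two mixture likelihoods is at most
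$$\sum_{s\ge n}\binom Ns4^{-s}\big(2(n\tau)^s\big)^2\le\sum_{s\ge n}(eNn\tau^2)^s.$$
If $N\le1/(e^3n\tau^2)$, each problem contributes at most $e^{-n}$ in total variation. Then $Q\ge e^n/3\ge\varepsilon^{-2-2/\beta}/3$. Otherwise,
$$QN\ge\frac{c\varepsilon^{-2}}{n\tau^2}\ge c\,\varepsilon^{-2-2/\beta}n^{-1-2/\beta}.$$
Both cases give the theorem. ∎

## E Proof of Theorem 6

We use the following theorem of Karthik, Laekhanukit and Manurangsi (2019). Suppose that $\mathrm{FPT}\ne\mathrm{W}[1]$, and let $F$ and $F'$ be computable functions. Then no algorithm running in time $F'(k)\,\mathrm{poly}(K)$ finds a dominating set of size at most $F(k)$ in every $K$-vertex graph that has one of size $k$.

Suppose that the algorithm in Theorem 6 exists. We may assume that $C_0$ and $\delta$ are rational and that $\delta<1$. Given $k$, set $\lambda=3k$, and let $n$ be the least perfect square with
$$\sqrt n\ge\lambda\qquad\text{and}\qquad C_0(4kn)^{3/2-\delta}<\frac{n^{3/2}}{9\lambda}.$$
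Given a graph on $[K]$, create one LLM per vertex and two families of problems.

**Domination problems.** For each vertex, create a problem with two answers. LLMs in its closed neighborhood are always correct. The others are correct with probability $1/2-1/(4k)$. If the neighborhood has weight $x$, then $S=1$ and $G=x-(1-x)/(2k)$.

**Interval problems.** For each interval $I\subseteq[K]$, create a problem with answers $g,a_1,\dots,a_{n-2}$. LLMs outside $I$ give probability $2/n$ to $g$ and $1/n$ to each $a_j$. LLMs in $I$ give $1/2+1/\sqrt n$ to $g$ and $1/2-1/\sqrt n$ to $a_1$. If $I$ has weight $x$, then for $a_1$,
$$G=\frac{1-x}n+\frac{2x}{\sqrt n},\qquad S=\frac{3(1-x)}n+x.$$
Every other $a_j$ has $G\ge1/n$ and $S\le3G$, and hence cost at most $3n$.

**A small dominating set gives cheap weights.** Put uniform weights on a dominating set of size $k$. Each domination problem then costs at most $4k^2$. Each interval has $x=0$ or $x\ge1/k$, and costs at most $3n+kn/4$. Thus $V^*\le4kn$, and the algorithm returns $w$ with $V(w)<n^{3/2}/(9\lambda)$.

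**Cheap weights give a small dominating set.** For $a_1$, we have $S\ge x$ and $G\le3\max\{1/n,x/\sqrt n\}$. Hence $S/G^2\ge\min\{xn^2,n/x\}/9$. It follows that no interval has weight in
$$\Big[\frac1{\lambda\sqrt n},\ \frac\lambda{\sqrt n}\Big].\tag{7}$$
Call a vertex *heavy* if its weight is above this range, and *light* if it is below. There are at most $\sqrt n/\lambda$ heavy vertices, and so at most $2\sqrt n/\lambda$ maximal runs of consecutive light vertices.

Each run has weight below $1/(\lambda\sqrt n)$, since otherwise its first prefix to reach that weight would lie in (7). The light vertices therefore have total weight at most $2/\lambda^2\le1/(2k+1)$.

Since $V(w)$ is finite, each domination problem has $G>0$. Every closed neighborhood therefore has weight above $1/(2k+1)$, and contains a heavy vertex. The heavy vertices form a dominating set of size at most $\sqrt n$. This is a computable function of $k$, and the running time is polynomial in $n$ and $K$. By the cited theorem, $\mathrm{FPT}=\mathrm{W}[1]$. ∎
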